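# A Pigeonhole Proof of Finite ε-Convergence for Generalized Benders Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A. M. Geoffrion proved that generalized Benders decomposition stops after finitely many steps for every positive tolerance. He assumed continuous data on compact sets, and feasible concave subproblems whose optimal multipliers exist and are locally uniformly bounded. His proof passes to the limit along subsequences and relies on the stability theory of parametric programs.

We derive the same theorem from one inequality and the pigeonhole principle. The proof takes no limits and uses neither concavity nor any duality or stability theorem. It also shows that at most $\lceil MR/\epsilon\rceil^m$ master problems are solved. Here $m$ is the number of constraints, $M$ bounds the sum of the absolute values of the constraint functions, and $R$ bounds the multipliers. This bound is attained under Geoffrion's assumptions.

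## 1. Introduction

Consider the program

$$\underset{x,y}{\text{maximize}}\ f(x,y)\quad\text{subject to}\quad G(x,y)\ge 0,\quad x\in X,\quad y\in Y, \tag{1}$$

where $X\subseteq\mathbb R^{n_1}$, $Y\subseteq\mathbb R^{n_2}$, and $G$ has $m$ components. Holding $y$ fixed leaves the *subproblem*

$$\underset{x\in X}{\text{maximize}}\ f(x,y)\quad\text{subject to}\quad G(x,y)\ge 0. \tag{1–y}$$

Write $v(y)$ for its optimal value and $V$ for the set of $y$ at which it is feasible. Benders (Ref. 1) solved (1), in the case of linear subproblems, by using their multipliers to build upper estimates of $v$, called *cuts*. Geoffrion (Ref. 2) carried the method over to concave subproblems. His principal convergence result (Ref. 2, Theorem 2.5) is our subject.

The proof in Ref. 2 extracts convergent subsequences and analyzes their limit with results of Meyer (Ref. 3) on point-to-set mappings. Hogan (Ref. 4) obtained convergence from the general cutting-plane theory of Eaves and Zangwill (Ref. 5). One can also adapt the standard argument of Kelley (Ref. 6) and of Blankenship and Falk (Ref. 7), which requires control of how the cuts vary with $y$.

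We never vary $y$. Instead, we compare two cuts at a single point. Since the Lagrangian is affine in the multiplier, a new cut can improve on an old one by more than $\epsilon$ only if their multipliers are more than $\epsilon/M$ apart. A bounded set has room for only finitely many such multipliers.

Counting multipliers is an old idea. Benders' finiteness proof rests on the fact that no dual extreme point is generated twice. The closest argument known to us is that of Chen and Luedtke (Ref. 8, Theorem 5), for Lagrangian cuts in stochastic mixed-integer linear programming. They finish their proof by separating the multipliers along a convergent subsequence of master solutions. Our contribution is to show that separation alone, with no limiting argument, proves Geoffrion's theorem in full and gives the exact worst-case iteration count.

Section 2 contains the entire proof. Section 3 evaluates the bound for variable factor programming. Section 4 compares the proof with earlier ones and gives two examples. An appendix, on which the proof does not depend, derives the two dual representation theorems of Ref. 2 directly. Throughout, $\|u\|=\max_i|u_i|$, and a superscript $t$ denotes transposition.

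## 2. Generalized Benders Decomposition

The first subsection recalls the procedure, and the second proves that it stops. In both, $X$ and $Y$ are nonempty and compact, $f$ and $G$ are continuous on $X\times Y$, and $Y\subseteq V$. In particular, every subproblem has an optimal solution.

**2.1. Statement of the Procedure.** For $u\ge0$, put

$$L^*(y;u)=\max_{x\in X}\{f(x,y)+u^tG(x,y)\}. \tag{2}$$

If $\bar x$ solves (1–y), then

$$v(y)\le f(\bar x,y)+u^tG(\bar x,y)\le L^*(y;u). \tag{3}$$

As in Ref. 2, a vector $u\ge 0$ is an *optimal multiplier vector* if $u^tG(\bar x,y)=0$ and $\bar x$ attains the maximum in (2). These conditions say exactly that both inequalities in (3) are equalities. The set of optimal multiplier vectors is therefore

$$U(y)=\{u\ge0: L^*(y;u)=v(y)\}. \tag{4}$$

Since $Y\subseteq V$, the step of Ref. 2 that handles infeasible subproblems never occurs. When every $U(y)$ is nonempty, the procedure reads as follows.

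*Step (1).* Choose $\epsilon>0$, $y^1\in Y$, and $u^1\in U(y^1)$. Set $k=2$.

*Step (2).* Find an optimal solution $(y^k,y_0^k)$ of the relaxed master problem

$$\underset{y\in Y,\ y_0}{\text{maximize}}\ y_0\quad\text{subject to}\quad y_0\le L^*(y;u^j),\quad j=1,\dots,k-1. \tag{5}$$

Stop if $\max_{j<k}v(y^j)\ge y_0^k-\epsilon$.

*Step (3).* Solve the subproblem at $y^k$. Stop if $v(y^k)\ge y_0^k-\epsilon$. Otherwise, choose $u^k\in U(y^k)$, increase $k$ by one, and go to Step (2).

**Remark 2.1.** Problem (5) has an optimal solution, because it amounts to maximizing the continuous function $\min_{j<k}\{f(x^j,y)+(u^j)^tG(x^j,y)\}$ over the compact set $X^{k-1}\times Y$. By (3), $y_0^k$ is an upper bound on the value of (1). Either stopping test thus certifies an $\epsilon$-optimal solution of (1).

**2.2. Theoretical Convergence.** The following is Theorem 2.5 of Ref. 2, with its convexity and concavity assumptions omitted and an iteration bound added.

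**Theorem 2.1.** (*Finite ε-Convergence*). Let $X$ and $Y\subseteq V$ be nonempty and compact, and let $f$ and $G$ be continuous on $X\times Y$. Suppose that $U(y)$ is nonempty for every $y\in Y$, and that every point of $Y$ has a neighborhood in $Y$ on which the sets $U(y)$ are uniformly bounded. Then there are $M,R>0$ such that

$$\sum_{i=1}^m|G_i(x,y)|\le M\quad\text{and}\quad U(y)\subseteq[0,R]^m,\qquad\text{all } x\in X,\ y\in Y. \tag{6}$$

For any such $M,R$ and any $\epsilon>0$, the procedure stops after at most $\lceil MR/\epsilon\rceil^m$ executions of Step (2).

**Proof.** The constant $M$ exists because $G$ is continuous on a compact set. The constant $R$ exists because finitely many of the given neighborhoods cover $Y$.

Suppose that the procedure generates $u^j$ and $u^k$, with $j<k$. Then

$$v(y^k)+\epsilon\;<\;y_0^k\;\le\;L^*(y^k;u^j)\;\le\;v(y^k)+M\|u^j-u^k\|. \tag{7}$$

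The first inequality holds because Step (3) did not stop at $y^k$. The second is a constraint of (5). For the third, note that $L^*(y^k;u^k)=v(y^k)$ by (4), and that replacing $u^k$ by $u^j$ changes the maximand in (2) by $(u^j-u^k)^tG(x,y^k)\le M\|u^j-u^k\|$.

Hence $\|u^j-u^k\|>\epsilon/M$. Divide $[0,R]^m$ into $\lceil MR/\epsilon\rceil^m$ cubes of side at most $\epsilon/M$. No cube contains two of the generated multipliers, and each execution of Step (2) is preceded by the generation of a new one. ∎

**Remark 2.2.** Inequality (7) uses the optimality of the later multiplier only. Thus $u^1$ may be any nonnegative vector, provided $R\ge\|u^1\|$. This covers the near-optimal initial multiplier that Ref. 2 permits.

**Remark 2.3.** Suppose that the vectors $u^k$ lie in $[0,R]^m$ but satisfy only $L^*(y^k;u^k)\le v(y^k)+\eta$, where $0\le\eta<\epsilon$. Then $\eta$ is added to the right side of (7), and the bound holds with $\epsilon-\eta$ in place of $\epsilon$.

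**Remark 2.4.** A classical estimate, usually credited to Uzawa (Ref. 9), supplies $R$ in applications. If $\bar x\in X$ and every component of $G(\bar x,y)$ is at least $\sigma>0$, then (2) and (4) give

$$\sigma\sum_{i=1}^m u_i\le u^tG(\bar x,y)\le v(y)-f(\bar x,y),\qquad\text{all } u\in U(y). \tag{8}$$

The right side is at most $\max f-\min f$. If $G(\bar x,\bar y)>0$, one $\sigma$ serves for all $y\in Y$ near $\bar y$, so the sets $U(y)$ are uniformly bounded there. This proves Lemma 2.1 of Ref. 2 as well.

## 3. Application to Variable Factor Programming

The application studied in Ref. 2 is Wilson's problem (Ref. 10), in which

$$f(x,y)=\sum_{i=1}^{n_2}y_if_i(x^i),\qquad G(x,y)=c-\sum_{i=1}^{n_2}y_ix^i,\qquad Y=\{y\ge0:Ay\le b\}.$$

Here $x^i\in\mathbb R^m$ allocates $m$ factors to activity $i$, each $f_i$ is continuous and concave, and $c>0$. Assume that $Y$ is nonempty and bounded, and that $X$ confines each $x^i$ to a box $0\le x^i\le a^i$. Choose units so that $c=(1,\dots,1)^t$.

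Let $B\ge1$ bound the components of $\sum_i y_ix^i$ on $X\times Y$, so that we may take $M=mB$. Let $D>0$ bound $v(y)-f(0,y)$ on $Y$. Applying (8) with $\bar x=0$ and $\sigma=1$, we may take $R=D$.

Slater's theorem states that a concave program with an optimal solution and a strictly feasible point has an optimal multiplier vector. Since $x=0$ is strictly feasible, every $U(y)$ is nonempty. By Theorem 2.1, at most

$$\lceil mBD/\epsilon\rceil^m$$

master problems are solved. The exponent is the number of factors. The number of activities and the number of rows of $A$ enter only through $B$ and $D$.

## 4. Discussion

We first identify what the proof saves. We then show that the bound cannot be lowered and that the boundedness assumption cannot be deleted.

**4.1. Comparison with Earlier Proofs.** After bounding the multipliers, the proof in Ref. 2 selects a subsequence along which $y^k$, $y_0^k$, and $u^k$ converge. It then needs the continuity of $L^*$, the upper semicontinuity of the mapping $U$, and the lower semicontinuity of $v$. These come from three results of Ref. 3, combined with duality theorems. None of these steps occurs above. Nor is a general convergence theory needed, although in Ref. 4 that theory also justifies dropping cuts, which we do not consider.

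The shortest alternative known to us is an adaptation of the standard cutting-plane argument (Refs. 6–7; a concise version is Ref. 11, Lemma 2). It runs as follows:

(a) bound the multipliers;

(b) show that $L^*$ is uniformly continuous on $Y\times[0,R]^m$, so that all cuts share a modulus of continuity in $y$;

(c) use the compactness of $Y$ to find two nearby trial points, and transfer the value of a cut from one to the other.

The present proof keeps (a) and applies the pigeonhole principle to the bounded set that (a) has just produced. The analytic step (b) then disappears.

Indeed, (7) and the count that follows it use no regularity in $y$ at all. They remain valid for arbitrary sets $X,Y$ and discontinuous $f,G$, with a supremum in (2) and with (4) as the definition of $U$, whenever (6) holds and the steps can be carried out. In that setting (b) can fail. The usual quantitative forms of the standard argument (Refs. 12–13) assume Lipschitz continuity in the master variables and give bounds with exponent $n_2$. Theorem 2.1 needs no Lipschitz assumption and has exponent $m$.

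**4.2. Sharpness of the Bound.** Let $m\ge1$ and $M,R,\epsilon>0$ be given, and put $N=\lceil MR/\epsilon\rceil$. Step (2) is always executed at least once, so assume $N\ge2$. Put $h=R/(N-1)$, and note that $Mh>\epsilon$. Take

$$X=\Big\{x\in\mathbb R^m:\sum_i|x_i|\le M\Big\},\qquad Y=\{0,h,\dots,(N-1)h\}^m,$$

$$f(x,y)=-y^tx,\qquad G(x,y)=x.$$

The point $x=0$ solves every subproblem, and

$$v(y)=0,\qquad L^*(y;u)=M\|u-y\|,\qquad U(y)=\{y\}.$$

Thus (6) holds, as do all the assumptions of Ref. 2, Theorem 2.5, including convexity of $X$ and concavity in $x$. The value of (5) is

$$y_0^k=M\max_{y\in Y}\,\min_{j<k}\|y-y^j\|.$$

As long as some point of $Y$ is missing from $y^1,\dots,y^{k-1}$, this value is at least $Mh>\epsilon$, and both stopping tests fail. The procedure therefore generates a multiplier at each of the $N^m$ points of $Y$, and the bound is attained.

The discreteness of $Y$ is not responsible for this growth. If instead $Y=[0,R]^m$, the procedure can stop only when the cubes of side $2\epsilon/M$ centered at $y^1,\dots,y^{k-1}$ cover $Y$. By volume, this takes at least $(MR/(2\epsilon))^m$ cuts. Exponential examples for related cutting-plane methods are known; see Ref. 14, Example 5, and the sources given there.

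**4.3. The Boundedness Assumption.** Take

$$X=[0,1],\qquad Y=[0,\tfrac12],\qquad f(x,y)=x+y,\qquad G(x,y)=-xy^2.$$

Then $L^*(y;u)=\max\{y,\,1+y-uy^2\}$. At $y=0$ we have $v(0)=1$ and $U(0)=[0,\infty)$. For $y>0$ we have $v(y)=y$ and $U(y)=[y^{-2},\infty)$. All of Geoffrion's assumptions hold except the boundedness of the multipliers.

Let $\epsilon\le\frac12$ and start from $y=\frac12$, so that the first multiplier is at least 4. Since $L^*$ is nonincreasing in $u$, problem (5) is governed by the largest multiplier $u\ge 4$ generated so far. Its unique solution is $y=1/(2u)>0$, with value $1+1/(4u)>1$. Hence $v(y^k)\le\frac12$ and $y_0^k>1$ at every iteration. The procedure never stops, whichever optimal multipliers are chosen.

## 5. Appendix: The Dual Representations

In Ref. 2 the master problem is derived from dual representations of $V$ and $v$ (Theorems 2.2 and 2.3 there), whose proofs cite a separate duality theory. For completeness, we prove them by the standard separation argument, for which no novelty is claimed.

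The standing assumptions of Section 2 are now dropped. Fix $y$ and omit it from the notation. Let $X$ be nonempty and convex, let $f$ and $G$ be concave on $X$, and define $L^*(u)$ by (2) with a supremum. For a vector function $H$ on $X$, put

$$Z(H)=\{z:z\le H(x)\text{ for some }x\in X\}.$$

**Lemma 5.1.** If $H$ is concave and the origin is not in the closure of $Z(H)$, then $\sup_{x\in X}w^tH(x)<0$ for some $w\ge0$.

**Proof.** The closure of $Z(H)$ is nonempty and convex. Let $-w$ be its point of least Euclidean norm. Then $w^tz\le-w^tw<0$ on $Z(H)$. Any component of $z$ can be decreased without leaving $Z(H)$, so $w\ge0$. Now take $z=H(x)$. ∎

**Theorem 5.1.** (*V-Representation*). Let $Z(G)$ be closed. The subproblem is feasible if and only if $\sup_{x\in X}\lambda^tG(x)\ge0$ for every $\lambda\ge0$ with $\sum_i\lambda_i=1$.

**Proof.** A feasible point makes every such supremum nonnegative. If there is no feasible point, then $0\notin Z(G)$. Apply Lemma 5.1 and normalize $w$. ∎

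**Theorem 5.2.** (*v-Representation*). Let the subproblem be feasible, with value $v$. Then $v=\inf_{u\ge0}L^*(u)$ in each of the following cases:

(a) $v$ is finite and an optimal multiplier vector exists;

(b) $v$ is finite, $X$ is closed, $f$ and $G$ are continuous, and for some $\delta\ge0$ the set $S$ of feasible points with $f\ge v-\delta$ is nonempty and bounded;

(c) $v=+\infty$.

**Proof.** Evaluating the Lagrangian at feasible points gives $v\le L^*(u)$ for all $u\ge0$. This settles (c).

In case (a), the optimal multiplier vector gives equality by definition. So does a *generalized* optimal multiplier vector in the sense of Ref. 2. For such a vector $u$ and each $\eta>0$, some feasible $x$ satisfies $L^*(u)\le f(x)+u^tG(x)+\eta$ and $u^tG(x)\le\eta$, whence $L^*(u)\le v+2\eta$.

In case (b), fix $\alpha>v$ and put $H=(f-\alpha,G)$. Suppose that the origin lies in the closure of $Z(H)$. Then some sequence $x^k\in X$ has $\liminf f(x^k)\ge\alpha$ and $\liminf G_i(x^k)\ge0$ for every $i$. A cluster point would be feasible with value above $v$, so $\|x^k\|\to\infty$.

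Choose $\bar x\in S$ and $\rho$ such that $\|x-\bar x\|<\rho$ on $S$. For large $k$, take the point at distance $\rho$ from $\bar x$ on the segment from $\bar x$ to $x^k$. These points have a cluster point $x'\in X$. On a segment, a concave function is at least the smaller of its endpoint values, so $G(x')\ge0$ and $f(x')\ge f(\bar x)$. Thus $x'\in S$, although $\|x'-\bar x\|=\rho$, a contradiction.

Lemma 5.1 therefore yields $(\mu,u)\ge0$ with

$$\sup_{x\in X}\{\mu(f(x)-\alpha)+u^tG(x)\}<0.$$

Evaluation at $\bar x$ shows that $\mu>0$, and so $L^*(u/\mu)<\alpha$. Since $\alpha>v$ was arbitrary, the result follows. ∎
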